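# The Price of Unknown Omission Probabilities

Claude

*Autonomous unpublished manuscript*

> But where are they painted that were drowned after their vows?
>
> — Francis Bacon, *Novum Organum, Bk. I.*

## ABSTRACT

Spectral methods can fill in a data matrix when the probability of observing each entry is known. Azar, Fiat, Karlin, McSherry and Saia proposed estimating these probabilities when they form a low rank matrix, and asked whether anything is lost. We answer this for bounded $n\times n$ data consisting of a constant rank signal plus an arbitrary error of 2-norm at most $\sqrt n$. The probabilities are bounded away from 0 and form an unknown matrix of rank at most $r$. With known probabilities, most entries of the signal can be found to within $O(n^{-1/2})$. We prove that this remains possible if and only if $r=O(\sqrt n)$. For larger $r$ we construct signals with entries of size $\Omega(r^{1/2}n^{-3/4}+r/(n\log n))$ whose signs no algorithm can determine. A polynomial time algorithm with error $O(n^{-1/2}+r/n)$ shows that this is tight up to one logarithmic factor.

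## 1. INTRODUCTION

The entries missing from a data set are seldom a uniform sample. People rate the products they have heard of, and what they hear of is related to what they like. The collaborative filtering algorithm CF of Azar et al. [3] corrects for this. It divides each available entry by its probability of being available, sets the other entries to 0, and takes a low rank approximation.

Since these probabilities are rarely known, Azar et al. suggest assuming that they too have low rank, and estimating them from the pattern of omissions. They single out the effect of this substitution as a key open problem [3, §§5.2–5.3]. In this paper we determine how far any algorithm can take their suggestion.

We use the square, bounded case of their model. An *instance* consists of three fixed $n\times n$ matrices:

1. **A signal $L$**, of rank at most $k$.
2. **An error $Z$**, such that the data $A=L+Z$ has entries in $[-1,1]$. The instance is *quiet* if the 2-norm of $Z$ is at most $\sqrt n$.
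3. **An availability matrix $P$**, of rank at most $r$, with entries in $[p,1]$.

Each $A_{ij}$ is independently revealed with probability $P_{ij}$, and is otherwise replaced by "?". The algorithm receives the resulting array $A^*$ and the numbers $k,r,p$. We treat $k\ge1$ and $0<p\le 1/3$ as constants.

An algorithm has *accuracy* $\varepsilon$ on an instance if, with probability at least 0.9, it finds at least 90% of the entries of $L$ to within $\varepsilon$. Let $\varepsilon(n,r)$ be the infimum of the accuracies that a single algorithm can achieve on all quiet instances. When $P$ is known, CF has accuracy $O(n^{-1/2})$ for every $r$.

### 1.1 Contributions of this Paper

**THEOREM 1.** *There are constants $c,C>0$, depending only on $k$ and $p$, such that for all large $n$ and all $1\le r\le n$,*

$$c\,\max\left\{\frac1{\sqrt n},\ \frac{r^{1/2}}{n^{3/4}},\ \frac{r}{n\log n}\right\}\ \le\ \varepsilon(n,r)\ \le\ C\left(\frac1{\sqrt n}+\frac rn\right).$$

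*In particular, $\varepsilon(n,r)=O(n^{-1/2})$ if and only if $r=O(\sqrt n)$.*

Our main contribution is the lower bound. A rank $r$ matrix can be arbitrary on $r-1$ columns, but this damages only those columns. We construct omissions that conceal the signal everywhere.

**THEOREM 2.** *For all large $n$ and $\sqrt n+1\le r\le n$, there is a distribution on quiet instances, with every $P_{ij}\in[3/8,5/8]$, such that:*

1. *$L$ has rank one, its entries all have the same absolute value $\sigma_1(L)/n$, and $\sigma_1(L)\ge c\max\{r^{1/2}n^{1/4},\,r/\log n\}$ for an absolute constant $c>0$.*
2. *Every algorithm, whatever its running time, gets the signs of at least 45% of the entries of $L$ wrong in expectation.*

When $r=\omega(\sqrt n)$, these instances have $\sigma_1(L)=\omega(\sqrt n)$ and $\|Z\|=o(\sigma_1(L))$. They therefore meet every hypothesis of [3, Theorem 1] except that $P$ is unknown. Given $P$, CF would recover almost all the signs.

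**THEOREM 3.** *Fix $k$, $p$ and $0<\delta<1/2$. For large $n$ there is a randomized polynomial time algorithm that, on every instance and with probability at least $1-\delta$, finds all but a $\delta$ fraction of the entries of $L$ to within*

$$C(k,p,\delta)\,\frac{\|Z\|+\sqrt n+r}{n}.$$

Substituting a clipped rank $r$ estimate of $P$ into CF does worse. Its worst-case accuracy is $\Theta(\sqrt{r/n})$ for $k=1$ and $2\le r\le cn$ (Proposition 9). Substitution is thus free of cost only for bounded $r$. At $r=\sqrt n$ it gives $n^{-1/4}$, where Theorem 3 gives $n^{-1/2}$.

#### Justification of Assumptions

As in [3, Theorem 1], the error is controlled only through its 2-norm. The level $\sqrt n$ is that of independent bounded noise, so the random sampling of the data in [3] can be absorbed into $Z$. But $Z$ may also contain many weak factors left out of the low rank model, and these may be related to $P$. Our lower bound depends on this freedom.

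The conclusion of [3, Theorem 1] is an additive error of $o(1)$. We track the rate because, near the threshold $\sigma_k=\omega(\sqrt n)$, most entries of the signal may themselves be $o(1)$.

### 1.2 Earlier Work

#### Estimated probabilities

Ma and Chen [10] and Mao, Wong and Chen [11] estimate $P$ under nuclear norm or rank assumptions, imposed through a link function. They prove upper bounds for the resulting weighted estimators. Jedra et al. [7] and Chen et al. [5] study omissions that are informative about the signal. Mehrotra et al. [12] allow a remainder of norm $O(\sqrt n)$, as we do, and obtain row-wise guarantees, in particular when $P$ is constant along rows.

If the error is independent centered noise, nearly optimal completion does not require knowing a sampling distribution that is within constant factors of uniform (Klopp [8]). For an arbitrary error of small 2-norm, we know of no earlier lower bound on the typical entry that grows with the rank of $P$. Nor do we know of a general upper bound below $\sqrt{r/n}$.

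#### Bias correction

Our algorithm uses the doubly robust correction of Robins, Rotnitzky and Zhao [16]. The closest use of it is by Abadie et al. [1], who estimate column averages from latent factor models of both the outcomes and the probabilities. Our correction step needs no structure in $A$. The idea of pairing a low rank estimation error with a matrix of small 2-norm appears in Armstrong, Weidner and Zeleneev [2]. Our last step adapts the filtering method of Diakonikolas et al. [6].

#### Lower bounds

Robins et al. [17] prove lower bounds for missing data with observed covariates by perturbing the probabilities and the outcomes together. We borrow that idea. We also use moment matching [9], the second moment calculation for spiked matrices (see [13]), and Assouad's method (see [18]). The new ingredient is a coupling of a low rank $P$ to a full rank data matrix, under which each rank one term of $P$ shifts the signal to first order but affects the observations only to second order.

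#### Paper Layout

Section 2 collects standard facts. Section 3 builds the coupling, and Section 4 specializes it in two ways to prove the lower bounds. Section 5 treats algorithms. Two auxiliary lemmas are proved in the Appendix.

## 2. PRELIMINARIES

### 2.1 Summary of Notation

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mu\|_1$ for the total absolute mass of a signed measure. The entrywise product is $\circ$. Quotients, squares and scalar functions of matrices are also entrywise. The all-ones matrix is $J$. Logarithms are to base 2, and $n$ is always sufficiently large.

Let $M_k$ be the rank $k$ truncation of the SVD of $M$. If $N$ has rank at most $k$, then $\|M-M_k\|\le\|M-N\|$, so

$$\|M_k-N\|\le2\|M-N\|,\qquad \|M_k-N\|_F\le2\sqrt{2k}\,\|M-N\|.\tag{1}$$

### 2.2 Random Matrices

A variable $\xi$ is *$\sigma$-subgaussian* if $\mathbf E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$. Averaging over a Gaussian $t$ shows that then $\mathbf Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$.

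**LEMMA 4.** *Let $M$ have at most $n$ rows and columns. If $u^TMv$ is $\sigma$-subgaussian for all unit vectors $u,v$, then $\|M\|\le7\sigma\sqrt n$ with probability at least $1-e^{-n}$.*

**PROOF.** The norm is at most twice the maximum of $u^TMv$ over two $1/4$-nets, each of size at most $9^n$. The failure probability is at most $9^{2n}e^{-49n/8}\le e^{-n}$. □

The lemma applies with $\sigma=1$ to independent uniform signs or standard Gaussians, and with $\sigma=O(1)$ to independent centered bounded entries. By Gaussian concentration [4, Theorem 5.5], it also applies to $F(g)-\mathbf EF(g)$ when $g$ is a standard Gaussian vector and $F$ is $\sigma$-Lipschitz into the Frobenius norm.

## 3. HIDING A SIGNAL IN THE OMISSIONS

Suppose that a random sign has mean $Q/P$ and is revealed with probability $P$. The observation takes the values $+1,-1,?$ with probabilities

$$\kappa(P,Q)=\left(\frac{P+Q}2,\ \frac{P-Q}2,\ 1-P\right).$$

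This is affine in $(P,Q)$, while the mean $Q/P$ is not. Correlating $P$ with $Q$ therefore moves the mean without changing the law of a single observation. The difficulty is that a low rank $P$ ties the entries together, so the correlation could show in their joint law.

### 3.1 The Construction

Put $s=r-1$, so that $\sqrt n\le s\le n$. Let $\theta=1/16$ and $\eta=1/100$, and let $\chi$ denote clipping to $[-1/8,1/8]$.

Draw $Y\in\{\pm1\}^{n\times s}$ uniformly, and call it *tame* if $\|Y\|\le8\sqrt n$. Given a tame $Y$, draw $B\in\mathbb R^{n\times n}$ and $X\in\mathbb R^{n\times s}$ so that the rows of $[B\ X]$ are independent centered Gaussian vectors with covariance

$$\begin{bmatrix}I_n&\theta Y/\sqrt n\\ \theta Y^T/\sqrt n&I_s\end{bmatrix}.\tag{2}$$

Its eigenvalues lie in $[1/2,3/2]$. If $Y$ is not tame, use the identity covariance. In both cases each of $B$ and $X$, taken alone, is a standard Gaussian matrix given $Y$.

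For an array of coefficients $z\in\mathbb R^{n\times s}$, define

$$\Delta=\frac{(z\circ X)Y^T}{\sqrt n},\qquad P=\frac J2+\chi(\Delta),\qquad Q=\chi(B/8).$$

Given these matrices, let the $A_{ij}$ be independent signs with means $Q_{ij}/P_{ij}$. The law of $A^*$ is then

$$\pi(z)=\mathbf E\bigotimes_{i,j}\kappa(P_{ij},Q_{ij}).$$

Set

$$\gamma_i=\frac\theta n\sum_az_{ia},\qquad v_i=\frac1n\sum_az_{ia}^2 .$$

Call $z$ *admissible* if all $|z_{ia}|\le\eta$ and all $v_i\le\eta^2/\log n$. Since $\Delta_{ij}\sim N(0,v_i)$, admissibility implies

$$\Pr(|\Delta_{ij}|\ge1/8)\le n^{-10}.\tag{3}$$

**LEMMA 5.** *For admissible $z$ there is a matrix $L$, with $L_{ij}=\ell(\gamma_i,v_i)$ for a fixed function $\ell$, such that:*

1. *$\ell$ is odd in $\gamma$, and $\ell(\gamma_i,v_i)\le-\gamma_i/8$ when $\gamma_i\ge0$.*
2. *With probability $1-o(1)$, $P$ has rank at most $r$ and $\|A-L\|\le C_0\sqrt n$, where $C_0\ge1$ is an absolute constant.*

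**PROOF.** Let $f(b)=\chi(b/8)$ and $h(t)=1/(1/2+\chi(t))$. Define $\ell(\gamma,v)=\mathbf Ef(b)h(t)$, where $(b,t)$ is centered Gaussian with variances $1,v$ and covariance $\gamma$. By (2), for every tame $Y$ the pair $(B_{ij},\Delta_{ij})$ has this law with parameters $\gamma_i,v_i$. Hence $L=\mathbf E[Q/P\mid Y]$ for tame $Y$.

Since $f$ is odd, $\ell$ is odd in $\gamma$. The Gaussian identity $\partial_\gamma\mathbf Ef(b)h(t)=\mathbf Ef'(b)h'(t)$ (Price [14]) gives

$$\partial_\gamma\ell\le-\frac18\cdot\frac{64}{25}\,\Pr\bigl(|b|<1,\ |t|<1/8\bigr)\le-\frac18,$$

because the probability exceeds $1/2$ by (3). This proves the first claim.

By (3), with probability $1-o(1)$ no entry of $\Delta$ is clipped, and then $P$ has rank at most $s+1$. Given $P$ and $Q$, the matrix $A-Q/P$ has independent centered bounded entries. Given a tame $Y$, the map $(B,X)\mapsto Q/P$ is $O(1)$-Lipschitz in the Frobenius norm, and the covariance (2) is bounded. Lemma 4 therefore bounds both $\|A-Q/P\|$ and $\|Q/P-L\|$ by $O(\sqrt n)$. □

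The matrix $L$ is constant along rows, so it has rank at most one. On the event in part 2, dividing $A$ and $L$ by $C_0$ gives a quiet instance.

### 3.2 The Effect of One Term

Each column of $z$ contributes a rank one term to $\Delta$, and contributes linearly to the $\gamma_i$. The main lemma shows that it has essentially no linear effect on $\pi(z)$. For $w\in\mathbb R^n$ and a set of positions $H\subseteq[n]^2$, write $w^H=\prod_{(i,j)\in H}w_i$.

**LEMMA 6.** *Fix $a\le s$ and all columns of $z$ except the $a$-th, which we call $w$. There are signed measures $\mu_H$ that do not depend on $w$, and numbers $\omega_H\ge0$ that do not depend on $z$, such that:*

1. *Whenever $z$ is admissible, $\bigl\|\pi(z)-\sum_{|H|\ne1}w^H\mu_H\bigr\|_1\le n^{-5}$.*
2. *For all real numbers $b_H$, $\bigl\|\sum_Hb_H\mu_H\bigr\|_1^2\le\sum_Hb_H^2\,\omega_H$.*
3. *For every $m$, $\sum_{|H|=m}\omega_H\le2\cdot560^m$.*

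**PROOF.** Let $x,y$ be the $a$-th columns of $X,Y$, and let $X^-,Y^-$ consist of the other columns. Write $\Delta_{ij}=\Delta^-_{ij}+w_ix_iy_j/\sqrt n$ and $\mathcal F=(Y^-,B,X^-)$.

*The conditional law of $(x,y)$.* Let $\mathcal E_0$ be the event $\|Y^-\|\le7\sqrt n$. On this event $Y$ is tame for every $y$. The rows of $[B\ X^-]$ then have a covariance $\Gamma\succeq I/2$ that depends only on $Y^-$, so $y$ is uniform given $\mathcal F$. Let $G$ consist of the first $n$ columns of $[B\ X^-]\Gamma^{-1}$. Gaussian regression gives

$$x=\frac{\theta}{\sqrt n}\,Gy+g,\tag{4}$$

where, given $\mathcal F$ and $y$, the coordinates of $g$ are independent centered Gaussians of variance at most 1.

Let $\mathcal E$ be the event that $Y^-$, $B$ and $X^-$ all have norm at most $7\sqrt n$. It fails with probability at most $3e^{-n}$. On $\mathcal E$ we have $\theta\|G\|/\sqrt n\le2$, so (4) implies

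$$\mathbf E\bigl[e^{\langle x,u\rangle}\mid\mathcal F\bigr]\le e^{5\|u\|^2/2}\quad\text{for all }u\in\mathbb R^n.\tag{5}$$

Put $\tilde x=x$ if $\|x\|\le2\sqrt n$, and $\tilde x=0$ otherwise. Since $x$ is marginally standard Gaussian, $\Pr(\tilde x\ne x)\le e^{-n/2}$.

*The expansion.* For a position $e=(i,j)$, let $\kappa_e=\kappa(1/2+\chi(\Delta^-_e),Q_e)$. Its three masses are at least $1/8$, $1/8$ and $3/8$. Let $\nu=(1/2,1/2,-1)$. As $|w_i\tilde x_i|/\sqrt n\le2\eta$, the measure

$$\kappa_e+\frac{w_i\tilde x_iy_j}{\sqrt n}\,\nu$$

is always a probability measure. It equals $\kappa(P_e,Q_e)$ if $\tilde x=x$ and neither $\Delta_e$ nor $\Delta_e^-$ is clipped. Inequality (3) holds for $\Delta^-$ too. Hence $\pi(z)$ is within $O(n^{-8})$ of

$$\mathbf E\Bigl[1_{\mathcal E}\bigotimes_e\Bigl(\kappa_e+\frac{w_i\tilde x_iy_j}{\sqrt n}\nu\Bigr)\Bigr]=\sum_Hw^H\mu_H,$$

where

$$\mu_H=\mathbf E\Bigl[c_H\bigotimes_{e\in H}\nu\otimes\bigotimes_{e\notin H}\kappa_e\Bigr],\qquad c_H=1_{\mathcal E}\,\mathbf E\Bigl[\prod_{(i,j)\in H}\frac{\tilde x_iy_j}{\sqrt n}\Bigm|\mathcal F\Bigr].$$

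*Part 1.* It remains to discard the sets $H=\{(i,j)\}$. In the definition of such a $\mu_H$, replace $\tilde x$ by $x$ and $\mathcal E$ by $\mathcal E_0$. By Cauchy–Schwarz this changes $\mu_H$ by $e^{-\Omega(n)}$ in norm. By (4), the coefficient $c_H$ becomes $1_{\mathcal E_0}\theta G_{ij}/n$.

Condition on a value of $Y^-$ in $\mathcal E_0$. Because $\Gamma^{-1}\Gamma=I$, the centered variable $G_{ij}$ is uncorrelated with every entry of $[B\ X^-]$ except $B_{ij}$. All these variables are jointly Gaussian, so $G_{ij}$ is independent of the collection of those entries. The measures $\kappa_e$ with $e\ne(i,j)$ are functions of that collection. The modified $\mu_H$ is therefore zero, and the $n^2$ singletons contribute $e^{-\Omega(n)}$ in total.

*Part 2.* Fix $\mathcal F$. Under $\kappa_e$, the density $\phi_e=d\nu/d\kappa_e$ has mean 0 and second moment at most $2+2+8/3<7$. Under $\bigotimes_e\kappa_e$, the products $\prod_{e\in H}\phi_e$ are thus orthogonal, with second moments at most $7^{|H|}$. Bound the $L^1$ norm by the $L^2$ norm and average over $\mathcal F$. This gives part 2 with $\omega_H=7^{|H|}\,\mathbf Ec_H^2$.

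*Part 3.* Fix a value of $\mathcal F$ in $\mathcal E$, and take expectations conditionally on it. Let $(x',y')$ be an independent copy of $(x,y)$. Then

$$\sum_H\frac{c_H^2}{80^{|H|}}=\mathbf E\prod_{i,j}\Bigl(1+\frac{\tilde x_i\tilde x_i'y_jy_j'}{80n}\Bigr)\le\mathbf E\exp\frac{\langle\tilde x,\tilde x'\rangle\langle y,y'\rangle}{80n},$$

since every factor is positive. Let $\xi=\langle x,\tilde x'\rangle/\sqrt n$ and $\zeta=\langle y,y'\rangle/\sqrt n$. By (5), $\xi$ is $\sqrt{20}$-subgaussian, and $\zeta$ is 1-subgaussian. The last expectation is at most

$$\mathbf Ee^{|\xi\zeta|/80}\le\tfrac12\,\mathbf E\bigl(e^{\xi^2/80}+e^{\zeta^2/80}\bigr)\le2.$$

Thus $\sum_{|H|=m}c_H^2\le2\cdot80^m$, and part 3 follows. □

## 4. THE LOWER BOUND

We now choose the coefficients in two ways. The first choice hides one global sign almost perfectly. Let $d=\lceil3\log n\rceil$. Lemma 11 in the Appendix supplies a random variable $\lambda\in[-1,1]$ with

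$$\mathbf E\lambda=1/d,\qquad\mathbf E\lambda^2\le2/d,\qquad\mathbf E\lambda^m=0\ \text{ for odd }3\le m\le d.\tag{6}$$

**COROLLARY 7.** *Let $z_{ia}=\eta\lambda_a$, where $\lambda_1,\dots,\lambda_s$ are independent copies of $\lambda$. With probability $1-o(1)$, $z$ is admissible and every $\gamma_i\ge\theta\eta s/(2dn)$. Moreover,*

$$\|\mathbf E\pi(z)-\mathbf E\pi(-z)\|_1=O(n^{-4}).$$

**PROOF.** By Hoeffding's inequality, $\sum\lambda_a\ge s/(2d)$ and $\sum\lambda_a^2\le3s/d-1$, except with probability $e^{-\Omega(s/d^2)}\le n^{-5}$. Since $3s/d\le n/\log n$, the first assertion follows.

Pass from $z$ to $-z$ by negating one column at a time. At step $a$, condition on the other $\lambda_b$. Except with probability $n^{-5}$, they make the array admissible for every $\lambda_a\in[-1,1]$. Average part 1 of Lemma 6 over $\lambda_a$. Up to an error of $2n^{-5}$, the laws before and after the step differ by

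$$\sum_{|H|\ge3\text{ odd}}2\eta^{|H|}\,\mathbf E\bigl[\lambda^{|H|}\bigr]\,\mu_H .$$

By (6), only sets with $|H|>d$ contribute. Since $560\eta^2<1/16$, parts 2 and 3 bound the squared norm of this sum by $8\sum_{m>d}16^{-m}\le n^{-12}$. Summing over the $s\le n$ steps completes the proof. □

The second choice hides a separate sign in each row. It is the stronger one when $r$ is close to $\sqrt n$, and it locates the threshold without any logarithm.

**COROLLARY 8.** *Let $\alpha>0$ be a sufficiently small absolute constant, and put $\lambda_0=\alpha n^{1/4}s^{-1/2}$. For $u\in\{\pm1\}^n$, the array $z(u)_{ia}=u_i\lambda_0$ is admissible and has $\gamma_i=u_i\theta\alpha s^{1/2}n^{-3/4}$. If $u^{(i)}$ denotes $u$ with its $i$-th sign reversed, then*

$$\frac1n\sum_i\max_u\bigl\|\pi(z(u))-\pi(z(u^{(i)}))\bigr\|_1\le0.1 .$$

**PROOF.** Take $\alpha\le\eta$. Then $\lambda_0\le\eta$ and $v_i=\alpha^2/\sqrt n$, so every array with entries $\pm\lambda_0$ is admissible.

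Reverse row $i$ one coefficient at a time. At step $a$, the monomial $w^H$ changes by at most $2\lambda_0^{|H|}$, and it changes only if $H$ meets row $i$. By Lemma 6, the law moves by at most $2n^{-5}+D_{ia}$, where

$$D_{ia}^2=4\sum_{\substack{|H|\ge2\\ H\text{ meets row }i}}\lambda_0^{2|H|}\,\omega_H .$$

The $\omega_H$ depend on neither $u$ nor $i$, and $H$ meets at most $|H|$ rows. Hence

$$\sum_iD_{ia}^2\le8\sum_{m\ge2}m\,(560\lambda_0^2)^m=O(\lambda_0^4).$$

By Cauchy–Schwarz, the average of $D_{ia}$ over $i$ is $O(\lambda_0^2/\sqrt n)$. The $s$ steps together contribute $O(\alpha^2)+2n^{-4}$, which is at most 0.1 for small $\alpha$. □

**PROOF OF THEOREM 2.** In the first construction, multiply $z$ by a uniform sign. In the second, choose $u$ uniformly. By Lemma 5, with probability $1-o(1)$ each entry of $L$ has sign opposite to the corresponding hidden sign. The entries then have a common absolute value, which is $\Omega(r/(n\log n))$ in the first case and $\Omega(r^{1/2}n^{-3/4})$ in the second. Use the construction with the larger bound.

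A test between two equally likely laws $\pi,\pi'$ errs with probability at least $1/2-\|\pi-\pi'\|_1/4$. By Corollaries 7 and 8, the expected fraction of wrong signs is at least $0.475-o(1)$.

Finally, condition on the events of probability $1-o(1)$ in Lemma 5 and Corollary 7, and divide the data by $C_0$. These events are determined before any entry is omitted. We therefore obtain a distribution on quiet instances, and the expected fraction changes by $o(1)$. □

**PROOF OF THE LOWER BOUND IN THEOREM 1.** Suppose that an algorithm's accuracy is smaller than the bound on the entries of $L$ in Theorem 2. It would then get an expected fraction of at most 0.19 of the signs wrong, a contradiction. This handles $r\ge\sqrt n+1$.

For smaller $r$ the maximum in Theorem 1 is $O(n^{-1/2})$. The two quiet instances $L=\pm J/\sqrt n$, $Z=-L$, $P=J$ give identical observations, which proves the bound. □

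#### Remark

When $r=o(n)$, Gaussian tail bounds show that in both constructions every $P_{ij}$ is $1/2+o(1)$ with high probability. An approximation to $P$ with vanishing error in every entry is then available for free, and the signal still cannot be recovered.

## 5. COLLABORATIVE FILTERING

Let $\Omega$ be the 0/1 matrix of available positions. The algorithm knows $\Omega$ and $A\circ\Omega$. Constants in this section may depend on $k$ and $p$.

### 5.1 Substituting Estimated Probabilities

*Plug-in CF* chooses a rank $q$, clips the entries of $\Omega_q$ to $[p/2,2]$ to obtain $\bar P$, and outputs $(A\circ\Omega/\bar P)_k$. This is the procedure of [3], with clipping added to prevent division by small numbers. Ties in the SVD are broken symmetrically in the columns.

**PROPOSITION 9.** *With $q=r$, plug-in CF has accuracy $O(\sqrt{r/n})$ on quiet instances. For $k=1$ and $2\le r\le cn$, where $c$ is a small constant, its worst-case accuracy on quiet instances is $\Omega(\sqrt{r/n})$ under every rule that chooses $q\in[1,r]$ from the singular values of $\Omega$.*

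**PROOF.** For $q=r$, Lemma 4 and (1) give $\|\bar P-P\|_F=O(\sqrt{rn})$ with high probability. Also $\|A\circ\Omega/P-L\|=O(\sqrt n)$. Thus $\|A\circ\Omega/\bar P-L\|=O(\sqrt{rn})$, and (1) and Markov's inequality give the upper bound.

For the lower bound, consider two blocks. The first consists of the first $\lfloor n/2\rfloor$ rows and the first $r-1$ columns. The second consists of the remaining rows and the remaining columns. Let $\xi$ have independent uniform signs on the first block and zeros elsewhere. Put $P=J/2+\xi/8$ and $Z=\xi/7$. Let $L$ equal $\varepsilon$ on the second block and 0 elsewhere. This instance is quiet with probability at least $1-e^{-n}$.

Averaged over $\xi$, the entries of $\Omega$ are independent fair bits. By (1), $\mathbf E\|\bar P-J/2\|_F^2=O(rn)$, and by symmetry all columns contribute equally. The expected mean square of $\bar P-J/2$ on the first block is therefore $O(r/n)$. The average of $2\xi\circ\Omega$ there is $1/4+o(1)$ with high probability. For small $c$ it follows that, with probability at least 0.9, $A\circ\Omega/\bar P$ has average at least $1/56$ on the first block. Its norm on that block is then $\Omega(\sqrt{rn})$.

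The matrix $A\circ\Omega/\bar P$ is block diagonal, and its second block has norm at most $2\varepsilon n/p$. Take $\varepsilon$ to be a small multiple of $\sqrt{r/n}$. The rank one truncation then vanishes on the second block, so it errs by $\varepsilon$ on at least a third of all entries. Averaging over $\xi$ yields a fixed quiet instance on which this happens with probability above $1/2$. □

### 5.2 A Corrected Algorithm

The algorithm first cancels most of the bias caused by estimating $P$. It then deletes the lines (rows or columns) on which the remaining bias could distort the SVD.

1. Assign each position independently and uniformly to one of three classes. Let $S_t$ equal 3 on class $t$ and 0 elsewhere.
2. Compute $\widehat P=(S_1\circ\Omega)_r$. Clip its entries to $[p/2,2]$ to obtain $\bar P$.
3. Put $\widehat W=S_2\circ A\circ\Omega/\bar P^2$. Among matrices supported on class 3 with entries in $[-12/p^2,12/p^2]$, find a $W$ that minimizes $\|W-\widehat W\|$ to within an additive 1. This is a semidefinite program.
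4. Form
$$\widetilde A=S_3\circ A\circ\Omega/\bar P-W\circ(\Omega-\widehat P).$$
5. Starting from $\widetilde A$, repeat the following $T=\lfloor\delta n/4\rfloor$ times. Let the columns of $U$ and $V$ be the top $k+1$ left and right singular vectors of the current matrix, and let $U_i,V_j$ denote their rows. Delete one line, choosing row $i$ with probability $\|U_i\|^2/(2k+2)$ and column $j$ with probability $\|V_j\|^2/(2k+2)$.
6. Output the rank $k$ truncation of the remaining matrix, with zeros on the deleted lines.

#### Analysis of the Algorithm

**LEMMA 10.** *Let $A$ be any matrix with entries in $[-1,1]$, let $P$ have rank at most $r$ and entries in $[p,1]$, and let $0<\beta<1$. With probability $1-O(e^{-n})$, one can remove at most $2\beta n$ lines so that the rest of $\widetilde A-A$ has norm $O(\sqrt n+r/\beta)$.*

**PROOF.** We apply Lemma 4 four times.

First, $\|S_1\circ\Omega-P\|=O(\sqrt n)$. Hence $E=P-\widehat P$ has rank at most $2r$ and, by (1), norm $O(\sqrt n)$.

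Second, $W^*=S_3\circ A\circ P/\bar P^2$ is feasible in step 3. Given $S_1$ and $S_1\circ\Omega$, the entries of $W^*-\widehat W$ are independent, centered and bounded. Hence $R=W^*-W$ satisfies

$$\|R\|\le2\|W^*-\widehat W\|+1=O(\sqrt n).$$

Third, condition on the classes and on $\Omega$ outside class 3. Each entry of $\widetilde A$ is an affine function of the same entry of $\Omega$, with bounded slope. So $\widetilde A$ is within $O(\sqrt n)$ of its conditional mean

$$\bar A=S_3\circ A\circ P/\bar P-W\circ E.$$

Fourth, $\|S_3\circ A-A\|=O(\sqrt n)$.

It remains to bound

$$\bar A-S_3\circ A=R\circ E+F,\qquad F=S_3\circ A\circ\left(\frac{P-\bar P}{\bar P}-\frac{P\circ E}{\bar P^2}\right).$$

At an unclipped position, the expression in parentheses equals $-E_{ij}^2/\bar P_{ij}^2$. At a clipped position it is $O(|E_{ij}|)$, and $|E_{ij}|\ge p/2$. In both cases $|F_{ij}|=O(E_{ij}^2)$.

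Write the SVD as $E=\sum_{a\le2r}\sigma_au_av_a^T$, and put $\rho=2r/(\beta n)$. Remove the rows with $\sum_au_a(i)^2>\rho$ and the columns with $\sum_av_a(j)^2>\rho$. There are at most $\beta n$ of each. For unit vectors $x,y$ supported on the remaining rows and columns, Cauchy–Schwarz gives

$$|x^T(R\circ E)y|\le\|E\|\,\|R\|\sum_a\|x\circ u_a\|\,\|y\circ v_a\|\le\|E\|\,\|R\|\,\rho=O(r/\beta).$$

Every remaining line of $E$ has squared length at most $\|E\|^2\rho=O(r/\beta)$. The remaining part of $F$ thus has absolute row and column sums $O(r/\beta)$, and its norm obeys the same bound. □

**PROOF OF THEOREM 3.** Take $\beta=\delta^2/(400(k+1))$. By Lemma 10, outside a set of at most $2\beta n$ bad lines, $\widetilde A-L$ has norm at most

$$\tau=\|Z\|+O(\sqrt n+r/\beta).$$

Apply Lemma 12 of the Appendix. The total failure probability is at most $16(k+1)\beta n/T+O(e^{-n})\le\delta$. Otherwise, the squared error sums to at most $50k\tau^2$ over the positions in no bad or deleted line. At most $\delta n^2/2$ of these positions have error above $10\sqrt{k/\delta}\,\tau/n$. The bad and deleted lines cover at most $\delta n^2/2$ further positions. □

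Taking $\delta=0.1$ proves the upper bound in Theorem 1.

### 5.3 What Remains Open

For $r=O(\sqrt n)$ the bounds of Theorem 1 agree up to constants. For larger $r$ they differ by a factor of at most $O(\log n)$, and we do not know the exact order. We have also not treated very rectangular matrices, or probabilities that tend to 0.

## 7. APPENDIX

**LEMMA 11.** *For every integer $d\ge1$ there is a random variable $\lambda\in[-1,1]$ satisfying (6).*

**PROOF.** For $1\le j\le2d$, put $t_j=(2j-1)\pi/(2d)$ and $a_j=1/(4d^2\sin^2(t_j/2))$. Riesz's interpolation formula [15] states that every trigonometric polynomial $f$ of degree at most $d$ satisfies

$$f'(0)/d=\sum_j(-1)^{j+1}a_jf(t_j).$$

Taking $f(t)=\sin dt$ shows that $\sum_ja_j=1$. Let $\lambda=(-1)^{j+1}\sin t_j$ with probability $a_j$. Taking $f(t)=\sin^mt$ for odd $m\le d$ gives the required odd moments. Finally, $\mathbf E\lambda^2=d^{-2}\sum_j\cos^2(t_j/2)\le2/d$. □

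**LEMMA 12.** *Let $L$ have rank at most $k$, and suppose that $\widetilde A-L$ has norm at most $\tau$ once a set of $b$ bad lines is removed. Let $1\le T<n-k$. With probability at least $1-8(k+1)b/T$, the output of steps 5 and 6 is within $5\sqrt{2k}\,\tau$ of $L$ in Frobenius norm on the positions in no bad or deleted line.*

**PROOF.** Let $N$ be the current matrix, and suppose that $\sigma=\sigma_{k+1}(N)>4\tau$. Write $N=U\Sigma V^T+N'$, where $U,V$ are as in step 5. Then $U^TN'=0$, $N'V=0$ and $\|N'\|\le\sigma$. Split $U=U_g+U_b$ and $V=V_g+V_b$ into the parts supported on good and on bad lines.

We claim that $\|U_b\|_F^2+\|V_b\|_F^2\ge1/4$. If not, the square matrix

$$U_g^TNV_g=(U_g^TU_g)\,\Sigma\,(V_g^TV_g)+U_b^TN'V_b$$

of order $k+1$ has least singular value at least $(9/16-1/4)\sigma>\tau$. But it is within $\tau$ of $U_g^TLV_g$ (with $L$ restricted to the current lines), which has rank at most $k$. This contradiction proves the claim.

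Each step that begins with $\sigma_{k+1}>4\tau$ therefore deletes a bad line with probability at least $1/(8(k+1))$. The expected number of such steps is at most $8(k+1)b$. Deleting a line cannot increase $\sigma_{k+1}$, so if it exceeds $4\tau$ at the end, all $T$ steps were of this kind. By Markov's inequality, this has probability at most $8(k+1)b/T$.

Otherwise the output is within $4\tau$ of the final matrix in 2-norm. On the good surviving lines, its difference from $L$ has norm at most $5\tau$ and rank at most $2k$. □
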